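# Membership Testing to Within One Nat: Worst-Case Space for General Error Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rate-distortion theorem for generalized membership testing gives the optimal space per key in the sparse limit. We determine the *total* worst-case space to within one nat (about 1.44 bits) plus $o(1)$. The width of this window does not depend on the error metrics, which may be unbounded, and the optimal output distributions need not be unique.

For $n$ keys in a universe of size $u\gg n$, we show that the least number of memory states is within a factor $e+o(1)$ of a convex relaxation. For $u\gg n^2$ we evaluate the relaxation, including its constant term. The cost above the relative-entropy term is at most $1+o(1)$ nats if it is optimal either to reject each non-key outright or to score it like a key. Otherwise it is $\frac12\ln n$ plus an explicit constant, again to within one nat. For cross-entropy loss and for two-sided filters, the explicit formulas hold for all $u\gg n$.

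## 1 Introduction

A Bloom filter [4] stores $n$ keys from a universe of size $u$ in few bits, at the price of accepting some non-keys. A language model that memorizes unstructured facts makes a similar trade, but answers with confidence scores. The manuscript [1] treats both as *generalized membership testing*: a query returns a score in $[0,1]$, and errors on keys and non-keys are charged under two separate metrics.

Its main theorem lets $n\to\infty$ at a fixed density $p=n/u$. The optimal space is then
$$\mathrm{KL}(\mu_1^*\|\mu_0^*)-\tfrac p2\chi^2(\mu_1^*\|\mu_0^*)+o(p)$$
nats per key. Here $(\mu_1^*,\mu_0^*)$, assumed unique, is the feasible pair of output distributions with the least divergence.

**Beyond the per-key rate.** A later version by Guo and Li [2] allows $n\to\infty$ and $p\to0$ together. It also proves the finite-size lower bound $nR_p-\frac12\ln(8n)$, where $R_p$ is the per-key rate at density $p$. The constructions in both versions match only to within $o(n)$. This leaves the following question.

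*How many bits, in total, does an optimal membership tester use?*

### 1.1 Our contributions

We answer this question up to a small absolute constant. Let $M^*$ be the least number of memory states of a tester, so that the optimal space is $\lceil\log_2M^*\rceil$ bits. As in [2], initialization and queries share a random string. Our testers meet the error constraints without slack, and never exceed their space bound.

#### 1.1.1 A one-nat theorem for generalized membership testing

One way to build a tester is to run a one-sided filter, give score $0$ to everything it rejects, and score everything it accepts from one common distribution. Let $q$ be the largest false positive rate at which this meets the constraints. Let $R_0$ be the least feasible divergence. We call the problem *flat* if $R_0=\ln(1/q)$.

**Theorem 1.1** (informal, see Theorem 3.1). *Fix any error metrics and strictly feasible, non-trivial error rates. As $n\to\infty$ and $u/n^2\to\infty$,*
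$$\Lambda-o(1)\le\ln M^*\le\Lambda+1+o(1),\qquad
\Lambda=\begin{cases}nR_0&\text{if flat},\\ nR_0+\frac12\ln n+\kappa^*&\text{otherwise.}\end{cases}$$
*The constant $\kappa^*$ is given by the variance and lattice span of an optimal log-likelihood ratio.*

*If only $u/n\to\infty$, the same window holds with $e^\Lambda$ the value of a convex program. In the non-flat case, $\Lambda=nR_p+\frac12\ln n+O(1)$ throughout this range.*

We also obtain the $\chi^2$ expansion of [1] without uniqueness. Appendix A shows that this expansion can fail without strict feasibility.

We do not locate $\ln M^*$ inside the window, and our testers are not computationally efficient.

#### 1.1.2 Hallucination in LLMs

Under cross-entropy loss, [1] shows that the optimal model gives some non-facts the same confidence as facts and rejects the rest. This is a flat solution. By Theorem 1.1, the logarithmic term vanishes exactly when a solution of this shape is optimal. For cross-entropy we compute $R_p$ exactly at all small densities, and show that the optimal memory lies between $nR_p-o(1)$ and $nR_p+1+o(1)$ nats (Theorem 4.1).

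#### 1.1.3 Optimal space for two-sided filters

Filters with both error rates positive are never flat. The correction $-\frac12\ln n$ in the lower bound of [2] therefore becomes $+\frac12\ln n$ for worst-case space, and this is tight (Theorem 5.1). For example, if both error rates are $0.1$, then $\ln M^*-nR_p-\frac12\ln n$ eventually lies in $[-0.36,0.65]$.

### 1.2 Related works

**Filters and hallucination.** The lower bound for one-sided filters is due to Carter et al. [5], and is attained up to $o(n)$ bits in [6, 19]. Its finite-density form appears in [16]. First-order bounds for two-sided filters appear in [13, 18]. Kalai and Vempala [14] derive hallucination from calibration, and [24, 25] give further information-theoretic accounts.

**Redundancy of lossy compression.** Zhang, Yang and Wei [26] found the redundancy $(\frac12+o(1))\ln n$ for a fixed finite-alphabet source under regularity conditions. Tan [22] reached an $O(1)$ remainder for finite alphabets under an excess-distortion criterion. Fan [8] determined the logarithmic coefficient for *expected* length under average distortion, on general alphabets. In channel simulation, expected length shows a dichotomy between singular and non-singular channels [9, 15, 20], which is the analogue of ours.

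These expansions concern a fixed memoryless source or channel. Our problem has worst-case length, two average constraints, possibly infinite losses and a vanishing density.

**Techniques.** Our relaxation is the max-divergence converse of Matsuta and Uyematsu [17] and Elkayam and Feder [7]. The latter express the distortion of a random code as an average of relaxed distortions, and deduce a rounding loss that is doubly logarithmic in the inverse error slack. Lemma 3.6 is a variant of that averaging, built from rejection sampling [12] and reservoir sampling [23].

The dual certificate is classical [10, §9.4]. The truncated first moment in our converse also appears in [8], and two-dimensional local estimates are used in [8, 22]. The lattice constant comes from the Bahadur–Rao method [3]. The main new ingredients are Lemmas 3.7 and 3.8.

## 2 Preliminaries and Technical Overview

Information is measured in nats, $h$ is the binary entropy, and $\mu(g)=\int g\,d\mu$. We put $p=n/u$ and $p'=p/(1-p)$. Asymptotic notation refers to $n\to\infty$ and $p\to0$ jointly, at any relative speed. Constants $c,C>0$ depend only on the metrics and error rates.

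### 2.1 Testers, channels and error metrics

The error metrics $d^K,d^N:[0,1]\to[0,\infty]$ are lower semi-continuous, with $d^K(1)=d^N(0)=0$. A *codeword* is a vector $f\in[0,1]^U$. Its *errors* on an $n$-set $S\subset U$ are
$$\frac1n\sum_{e\in S}d^K(f_e)\qquad\text{and}\qquad\frac1{u-n}\sum_{e\notin S}d^N(f_e).$$
Fix target rates $\varepsilon=(\varepsilon_K,\varepsilon_N)$.

**Definition 2.1** (Tester). A tester with $M$ states consists of two randomized algorithms sharing a random string. One maps $S$ to a state in $[M]$. The other maps a state and an element $e$ to a score $f_e$. Let $M^*$ be the least $M$ for which the expected errors are at most $\varepsilon$ for every $S$.

**Definition 2.2** (Channel). A channel assigns to each $S$ a law $W(\cdot|S)$ on codewords. It has *size at most $D$* if some probability measure $Q$ satisfies $W(\cdot|S)\le DQ$ for all $S$. Let $M^\circ$ be the infimum of the sizes of channels with expected errors at most $\varepsilon$ for every $S$.

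A mixture of channels of size at most $D$ has size at most $D$. The $M$ states of a tester define $M$ random codewords, and the sum of their laws dominates the output law for each $S$. Hence $M^\circ\le M^*$.

A *pair* $(\mu_1,\mu_0)$ of laws on $[0,1]$ has errors $\mu_1(d^K)$ and $\mu_0(d^N)$. Define
$$F_p(\mu_1,\mu_0)=\min_\nu\Big\{\mathrm{KL}(\mu_1\|\nu)+\tfrac1{p'}\mathrm{KL}(\mu_0\|\nu)\Big\},\qquad F_0=\mathrm{KL}(\mu_1\|\mu_0).\tag{1}$$
The minimum is at $\nu=p\mu_1+(1-p)\mu_0$. It equals $I(X;\hat X)/p$, where $X\sim\mathrm{Bern}(p)$ and $\hat X\sim\mu_X$. The function $F_p$ is convex and weakly lower semi-continuous, and $F_p\le F_0$.

Let $R_p(\varepsilon')$ be the minimum of $F_p$ over pairs with errors at most $\varepsilon'$, and write $R_p=R_p(\varepsilon)$. An *optimal pair* is one that attains $R_0$.

**Assumption 2.3.** We have $\varepsilon_N>0$ and $R_0>0$, and some $x_0$ satisfies $d^K(x_0)<\varepsilon_K$ and $d^N(x_0)<\infty$.

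For $\varepsilon_K>0$, such an $x_0$ exists for cross-entropy and for all finite-valued metrics.

**Flatness.** Let $\mu^\flat$ minimize $\mu(d^N)$ subject to $\mu(d^K)\le\varepsilon_K$. Put $q=\varepsilon_N/\mu^\flat(d^N)$, which lies in $(0,1)$ by Assumption 2.3. The pair $(\mu^\flat,\,q\mu^\flat+(1-q)\delta_0)$ shows that $R_0\le\ln(1/q)$. The problem is *flat* if equality holds. We also write
$$\Phi_p=F_p(\delta_1,\mathrm{Bern}(q))=\frac{h(p)-q_p\,h(p/q_p)}p\le\ln\frac1q,\qquad q_p=p+(1-p)q.$$

**The constant term.** For an optimal pair, consider the law of $\ln(d\mu_1/d\mu_0)$ under $\mu_1$. Let $V$ be its variance. If $V=0$, then $\mu_0\ge e^{-R_0}\mu_1$. This gives $e^{-R_0}\mu^\flat(d^N)\le\varepsilon_N$, so the problem is flat.

In the non-flat case, therefore, every optimal pair has $V>0$. Let $\Delta$ be the maximal lattice span of the same law, with $\Delta=0$ if it is non-lattice. Define
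$$H(\Delta)=\ln\frac{\Delta}{1-e^{-\Delta}}+\frac\Delta{e^\Delta-1},\quad H(0)=1,\qquad\kappa(\mu_1,\mu_0)=\tfrac12\ln(2\pi V)-H(\Delta).$$
Let $\kappa^*$ be the infimum of $\kappa$ over optimal pairs. In either case, let $\chi_*^2$ be the supremum of $\chi^2(\mu_1\|\mu_0)$ over optimal pairs.

### 2.2 Overview of the proof

**Step 1: a dual certificate.** Convex duality combines the two errors into one number, the *fit* of a codeword to a key set. Near-optimal channels mostly use codewords whose statistics agree with the certificate.

**Step 2: changing the size of a channel.** We copy some entries of such a codeword and delete others. This multiplies the size by about $e^{-t}$, preserves the key error, and changes the non-key error linearly in $t$.

**Step 3: rounding.** A tester with $M$ states can simulate the average of channels of sizes $1,\dots,M$. The average of $\ln(M/j)$ is at most $1$, which is where the one nat comes from.

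**Step 4: evaluating the relaxation.** A local limit estimate for arbitrary codewords gives the lower bound. Conditioned product distributions give the upper bound.

## 3 A One-Nat Theorem for Generalized Membership Testers

**Theorem 3.1.** *Under Assumption 2.3, the following hold as $n\to\infty$ and $p\to0$.*

1. $M^\circ\le M^*\le(e+o(1))M^\circ$.
2. $nR_p-o(1)\le\ln M^\circ\le\min\{nR_p+O(\ln n),\ n\Phi_p+o(1)\}$.
3. *In the non-flat case, $\kappa^*$ is finite and attained, and*
$$nR_p+\kappa^*-o(1)\le\ln M^\circ-\tfrac12\ln n\le\min\{nR_p+O(1),\ nR_0+\kappa^*+o(1)\}.$$
4. $R_p=R_0-\frac p2\chi_*^2+o(p)$, *and* $\chi^2_*<\infty$.

If $u/n^2\to\infty$, item 4 gives $nR_p=nR_0+o(1)$, so Theorem 1.1 follows. The bounds are uniform for large $n$ and small $p$. They therefore also cover the fixed-density regime of [1, Theorem 3.1].

Section 3.1 proves item 2, and Section 3.2 proves item 1. Section 3.3 gives the estimates for the non-flat case, and Section 3.4 completes the proof.

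### 3.1 A dual certificate

The proofs of the four lemmas in this subsection are in Appendix B.

**Lemma 3.2.** *Near $\varepsilon$, the functions $R_p(\cdot)$ are Lipschitz uniformly in $p$, and $R_p\to R_0$. Let $(p,\varepsilon')$ be near $(0,\varepsilon)$ with $p>0$. Let $(\mu_1,\mu_0)$ attain $R_p(\varepsilon')$, and put $\nu=p\mu_1+(1-p)\mu_0$.*

*There are $\lambda,\beta,A,B\in[0,C]$, with $\beta\ge c$, for which the following holds. Define*
$$r=e^{A-\lambda d^K},\qquad s=e^{p'(B-\beta d^N)},$$
*each set to $0$ where its metric is infinite. Then $\mu_1=r\nu$, $\mu_0=s\nu$, $\lambda\mu_1(d^K)=\lambda\varepsilon_K'$, $\mu_0(d^N)=\varepsilon'_N$, and*
$$pr+(1-p)s\le1\text{ on }[0,1],\quad A+B-\lambda\varepsilon_K'-\beta\varepsilon_N'=R_p(\varepsilon'),\quad B=\beta\varepsilon_N'+O(p).\tag{2}$$

In particular $r$ is bounded. Put
$$\bar s=1+p'(1-r)\ge s,\qquad\zeta=\beta d^N-B+1-r.$$
Since $\zeta=1-r-(\ln s)/p'$, we have $\zeta\ge0$. Also, for $0\le\delta\le1$,
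$$\bar s-s\le\delta p'\quad\Longrightarrow\quad\zeta\le\delta+O(p).\tag{3}$$

Along a sequence $(p,\varepsilon')\to(0,\varepsilon)$, call a sequence of laws $\eta$ *typical* if
$$\eta(r)\to1,\qquad\eta(r\ln r)\to R_0,\qquad\zeta\to0\text{ in }\eta\text{-probability}.$$
By (2) and (3), $\nu$ is typical.

**Lemma 3.3.** *Consider any sequence $(p,\varepsilon')\to(0,\varepsilon)$.*

1. *Suppose $\lambda,\beta,A,B$ converge, and form $r,\zeta$ from their limits. Then $A=R_0+\lambda\varepsilon_K$. Every optimal pair has $\mu_1=r\mu_0$, $\mu_0(d^N)=\varepsilon_N$, and $\zeta=0$ $\mu_0$-a.e.*
2. *Suppose $\eta$ is typical and $\limsup\eta(rd^K)\le\varepsilon_K$. Along a subsequence, the law of $r$ under $\eta$ converges to the law of $d\mu_1/d\mu_0$ under $\mu_0$, for some optimal pair.*
3. *In the non-flat case, $\lambda\ge c$ and $\mathrm{Var}_{r\nu}(\ln r)\ge c$ near $(0,\varepsilon)$. Moreover, every typical $\eta$ satisfies $\eta(rd^K)\to\varepsilon_K$.*

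Unless stated otherwise, take $\varepsilon'=\varepsilon$. The *fit* of $f$ to $S$ is
$$\sigma_f(S)=\sum_{e\in S}\ln r(f_e)+\sum_{e\notin S}\ln s(f_e).$$
If $f$ has finite errors $(y_K,y_N)$ on $S$, the fit equals $n(A+B-\lambda y_K-\beta y_N)$. By (2), every channel meeting $\varepsilon$ has
$$\mathbb E\,\sigma_f(S)\ge nR_p.\tag{4}$$

Define $\bar\sigma_f\ge\sigma_f$ by using $\bar s$ in place of $s$. Let $\mathbb P_f$ be the law of a random set containing each $e$ independently with probability $p\,r(f_e)$. Let $\mathbb E_S$ denote the average over uniform $n$-sets. For every family $\mathcal E$ of $n$-sets,
$$\mathbb E_S[e^{\bar\sigma_f}1_{\mathcal E}]=\frac{\mathbb P_f(\mathcal E)}{b_n},\qquad b_n=\binom unp^n(1-p)^{u-n}=\frac{1+o(1)}{\sqrt{2\pi n}}.\tag{5}$$

**Lemma 3.4.**

1. $\sup_f\mathbb E_Se^{\sigma_f}\le1+o(1)$.
2. *Consider a sequence of codewords $f$ and families $\mathcal E$ with $|\sigma_f-nR_p|\le\sqrt n$ on $\mathcal E$. If $\mathbb E_S[e^{\sigma_f}1_{\mathcal E}]\ge e^{-o(n)}$, then the empirical law of the entries of $f$ is typical.*

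**Lemma 3.5.** *For every pair with finite errors, there is a channel of size at most $\exp(nF_p+O(\ln n))$ whose errors exceed those of the pair by at most $O(1/n)$. The constants do not depend on the pair.*

*Proof of Theorem 3.1, item 2.* Take a channel of size at most $D$ that meets $\varepsilon$, and let $S$ be uniform. By (4), Jensen's inequality and Lemma 3.4,
$$e^{nR_p}\le\mathbb Ee^{\sigma_f(S)}\le D\sup_f\mathbb E_Se^{\sigma_f}\le(1+o(1))D.\tag{6}$$
This is the lower bound. The first upper bound follows from Lemma 3.5 at the rates $\varepsilon-C/n$, because $R_p(\cdot)$ is Lipschitz.

For the second, choose a uniform superset of $S$ of size $m=\lfloor q_pu\rfloor$. Score its elements independently from $\mu^\flat$, and give all other elements score $0$. This channel meets $\varepsilon$. Its size is at most $\binom un/\binom mn$, and
$$\ln\frac{\binom un}{\binom mn}=\sum_{i<n}\ln\frac{u-i}{m-i}\le\int_0^n\ln\frac{u-x}{q_pu-x}\,dx+O(p)=n\Phi_p+O(p).\qquad\square$$

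### 3.2 From channels to testers

**Lemma 3.6.** *Suppose that $W_j$ has size at most $j$ for $j=1,\dots,M$. Then some tester with $M$ states has output law $\frac1M\sum_jW_j(\cdot|S)$ for every $S$.*

*Proof.* Let $W_j(\cdot|S)\le jQ_j$. The shared string holds independent codewords $f^{(j)}\sim Q_j$. On input $S$, mark each $j$ independently with probability
$$\frac1j\,\frac{dW_j(\cdot|S)}{dQ_j}(f^{(j)}).$$
Store the largest marked index, and answer queries from its codeword.

Averaged over the codewords, the marks are independent and $j$ is marked with probability $1/j$. In particular, index $1$ is marked almost surely. Index $j$ is stored with probability
$$\frac1j\prod_{i=j+1}^M\Big(1-\frac1i\Big)=\frac1M.$$
Given this event, $f^{(j)}$ has law $W_j(\cdot|S)$. $\square$

To apply this we need good channels of many sizes. The next lemma produces them from one near-optimal channel.

**Lemma 3.7.** *Uniformly for $t\in[-2,4\ln n]$, there is a channel of size at most $M^\circ e^{-t+o(1+|t|)}$ with key error at most $\varepsilon_K$ and non-key error at most*
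$$\varepsilon_N+\frac t{\beta n}+\frac{o(1+|t|)}n.$$

*Proof.* Take a channel meeting $\varepsilon$ with $W(\cdot|S)\le DQ$ and $D=(1+o(1))M^\circ$. Let $J$ be the law of $(S,f)$ for uniform $S$. By item 2, $\ln D=nR_p+O(\ln n)$.

**Step 1: most outcomes are good.** For a typical $\eta$, both $\{r\ge1+c\}$ and $\{r\le1\}$ eventually have mass at least $2c$, for a suitable constant $c$. The first claim holds because $r$ is bounded and $\eta(r\ln r)\to R_0>0$. The second then follows from $\eta(r)\to1$.

For $\delta\in(0,1)$, define
$$U^+=\{e:\zeta(f_e)\le\delta,\ r(f_e)\ge1+c\},\qquad U^-=\{e:\zeta(f_e)\le\delta,\ r(f_e)\le1\}.$$
Let $r^\pm$ be the average of $r(f_e)$ over $U^\pm$. Call $(S,f)$ *good* if, for both signs,
$$|U^\pm|\ge cu\qquad\text{and}\qquad\big||S\cap U^\pm|-p\,r^\pm|U^\pm|\big|\le\delta n.$$

By (6) and Jensen's inequality,
$$\mathbb E_J(\sigma-nR_p)_+\le\ln(1+2De^{-nR_p})=O(\ln n).$$
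By (4), the negative part obeys the same bound. So $|\sigma-nR_p|>\sqrt n$ has probability $O(n^{-1/2}\ln n)$.

Let $\mathcal E_f$ consist of those $S$ for which $(S,f)$ is not good and $|\sigma_f-nR_p|\le\sqrt n$. For fixed $\delta$, we claim that eventually
$$\mathbb E_S[e^{\sigma_f}1_{\mathcal E_f}]\le e^{-n^{2/3}}\quad\text{for all }f.$$
Along a sequence of counterexamples, Lemma 3.4 would give $|U^\pm|\ge cu$. On $\mathcal E_f$, one of the two counts would then differ from its $\mathbb P_f$-mean, which is $O(n)$, by more than $\delta n$. Chernoff's bound and (5) would make the expectation $e^{-\Omega(n)}$, a contradiction.

Consequently $J(S\in\mathcal E_f)\le De^{-nR_p+\sqrt n-n^{2/3}}$. The probability $w$ of not being good is thus eventually at most $n^{-1/3}$. This holds for each fixed $\delta$, so we may let $\delta\to0$ slowly.

Let $J^g$ be $J$ conditioned on being good, and let $\varepsilon^g$ be its expected errors.

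**Step 2: copying and deleting entries.** Given $f$ with $|U^\pm|\ge cu$, put
$$k=\Big\lfloor\frac{|t|}{p(r^+-r^-)}\Big\rfloor=o(u).$$
Start from multiplicities $m_e=1$ for $e\in U$. If $t\ge0$, set $m_e=0$ on a uniform $k$-subset of $U^-$. Then draw $k$ independent uniform elements of $U^+$, adding one to the multiplicity of each. If $t<0$, exchange the roles of $U^+$ and $U^-$. For all other $f$, keep $m\equiv1$.

Finally, let $\phi:U\to U$ be uniform among maps with $|\phi^{-1}(e)|=m_e$ for all $e$. For any $n$-sets $S$ and $S_0$,
$$\mathbb P[\phi(S)=S_0\mid f]=\frac{Z(S_0,f)}{\binom un},\qquad Z(S_0,f)=\mathbb E\prod_{e\in S_0}m_e.$$

The new channel works as follows on input $S$. Draw $(S_0,f)\sim J^g$, draw $\phi$ conditioned on $\phi(S)=S_0$, and output $f\circ\phi$. Its key error is exactly $\varepsilon^g_K$.

As reference measure, take $f\sim Q$ with $\phi$ unconditioned. This does not depend on $S$. The density of $(f,\phi)$ with respect to it is at most $D/((1-w)Z(\phi(S),f))$.

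We bound $Z$ for good $(S_0,f)$, first for $t\ge0$. We have $|S_0\cap U^\pm|/|U^\pm|=p(r^\pm+o(1))$. So the deletions avoid $S_0$ with probability $\exp(-kp(r^-+o(1)))$.

Put $a=|S_0\cap U^+|$ and $x=(a-\sqrt n)_+/|U^+|=p(r^++o(1))$. The copies contribute the factor
$$\sum_j\binom kj\frac{a(a-1)\cdots(a-j+1)}{|U^+|^j}\ \ge\sum_{j\le\sqrt n}\binom kjx^j\ \ge\ (1+x)^k\Big(1-\frac{kx}{\sqrt n}\Big).$$
The last step is Markov's inequality for a binomial variable, and $kx=O(\ln n)$. Hence $Z\ge e^{t-o(1+|t|)}$. Exchanging the signs gives the same bound for $t<0$.

The non-key error changes by $\sum_e(m_e-1)d^N(f_e)/(u-n)$, summed over $U^+\cup U^-$. On these sets $\beta d^N=B-1+r+O(\delta)$, which is bounded.

After conditioning, each deleted element is uniform in its set outside $S_0$. Each copied element, given the others, has relative weight in $[1,2]$ on $S_0$ and weight $1$ elsewhere. Both laws are within total variation $O(p)$ of uniform. The expected change is therefore
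$$\operatorname{sgn}(t)\,\frac k{u-n}\Big(\frac{r^+-r^-}\beta+o(1)\Big)=\frac t{\beta n}+\frac{o(1+|t|)}n.$$

**Step 3: restoring the error rates.** Conditioning may have raised an error by more than $1/n$. We repair this by mixing in a second channel with weight $v=n^{-1/4}$.

Write $J=(1-v)J^g+vJ''$, and define $\varepsilon''$ by $\varepsilon=(1-v)\varepsilon^g+v\varepsilon''$. Then $J''\le J/v$ is a probability measure with errors at most $\varepsilon''$. Since $\varepsilon^g\le\varepsilon/(1-w)$, we have $\varepsilon_K''\ge(1-w/v)\varepsilon_K=\varepsilon_K-o(1)$.

Let $(\mu_1,\mu_0)$ be the score laws of a random key and a random non-key under $J''$. The density of $J''$ with respect to $\mathrm{Unif}\times Q$ is at most $D/v$. So the conditional entropy of $S$ given $f$ is at least $\ln\binom un-\ln(D/v)$. By subadditivity and concavity, it is at most $uh(p)-nF_p(\mu_1,\mu_0)$. Thus
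$$nF_p(\mu_1,\mu_0)\le\ln D+O(\ln n).$$

Mix this pair with $(\delta_{x_0},\delta_{x_0})$, giving the latter weight $\theta=C(\ln n)/n$, and apply Lemma 3.5. By convexity, the logarithm of the resulting size is at most $(1-\theta)\ln D+O(\ln n)$. Since $\ln D\ge nR_0/2$, the size is at most $Dn^{-4}\le De^{-t}$ when $C$ is large.

The key error is at most $\varepsilon''_K-\Omega(\theta)+O(1/n)\le\varepsilon_K''$. The non-key error is at most $\varepsilon_N''+O(\theta)$.

Use this channel with probability $v$, and the channel of Step 2 otherwise. As $v\theta=o(1/n)$, the mixture has the stated properties. $\square$

*Proof of Theorem 3.1, item 1.* Fix $\delta\in(0,1/4)$. Put $M=\lceil e^{1+3\delta}M^\circ\rceil$ and $y_j=\ln(M/j)$.

If $y_j\le3\ln n$, let $W_j$ be the channel of Lemma 3.7 with parameter
$$t_j=(1+\delta)y_j-1-2\delta.$$
Its size is eventually at most $M^\circ e^{1+3\delta-y_j}\le j$. The other indices form a fraction at most $n^{-3}$ of $[M]$. For them, let $W_j$ output the constant $x_0$, which has size $1$.

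Every $W_j$ has key error at most $\varepsilon_K$. Since $M!\ge(M/e)^M$, the average of the $y_j$ is at most $1$. The average non-key error is therefore at most
$$\varepsilon_N-\frac\delta{\beta n}+o(1/n)\le\varepsilon_N.$$
Lemma 3.6 gives $M^*\le M$, and $\delta$ was arbitrary. $\square$

### 3.3 The relaxation in the non-flat case

**Lemma 3.8.** *In the non-flat case, put $t=nR_p-1$ and $\Psi=e^t\sup_f\mathbb E_S(\sigma_f-t)_+$. There is an optimal pair with*
$$\limsup\sqrt n\,\Psi\le e^{-\kappa(\mu_1,\mu_0)-1}.$$

*Proof.* See Section B.5. $\square$

**Lemma 3.9.** *In the non-flat case:*

1. $\ln M^\circ\le nR_p+\frac12\ln n+O(1)$.
2. $\ln M^\circ\le nR_0+\frac12\ln n+\kappa(\mu_1,\mu_0)+o(1)$ *for every optimal pair.*

*Proof of item 1.* Take the pair of Lemma 3.2 at rates $\varepsilon'$ near $\varepsilon$. Start with independent scores, drawn from $\mu_1$ on keys and from $\mu_0$ on non-keys. Let $X$ and $Y$ be the centered sums of $\ln r$ over keys and of $\ln s$ over non-keys. The density with respect to $\nu^{\otimes u}$ is $\exp(nR_p(\varepsilon')+X+Y)$. The two errors are
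$$\varepsilon_K'-\frac X{\lambda n}\qquad\text{and}\qquad\varepsilon_N'-\frac Y{\beta n}.$$

The summands of $Y$ are $O(p)$, so its standard deviation $b$ is $O(\sqrt{np})$. Condition the non-key scores on $|Y|\le2b$, an event of probability at least $3/4$. If $b>0$, the Berry–Esseen theorem puts $Y$ within Kolmogorov distance $O(p/b)$ of a centered Gaussian. The odd function $y1\{|y|\le2b\}$ has total variation $8b$. So the conditional mean of $Y$ is $O(1)$.

The summands of $X$ have variance at least $c$ by Lemma 3.3. Their third moments are bounded, since $r|\ln r|^3$ is. By Berry–Esseen, there is a constant $\ell$ such that
$$\mathbb P\big[X\in[-y-\ell,-y]\big]\ge c/\sqrt n\qquad\text{for all }|y|\le2b.$$
Given $Y=y$, condition the key scores on this event.

The resulting channel has size $O(\sqrt n\,e^{nR_p(\varepsilon')})$. Its errors are at most $\varepsilon'+C/n$, with $C$ independent of $\varepsilon'$. Take $\varepsilon'=\varepsilon-C/n$ and use the Lipschitz bound.

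*Proof of item 2.* Use the limiting certificate of Lemma 3.3, item 1, and write $\chi^2=\mu_0((r-1)^2)$. For $x\in[0,1]^n$, let $T=\sum_i\ln r(x_i)-nR_0$.

We use the local limit theorem for i.i.d. variables of finite positive variance [11, 21]. Under $\mu_1^{\otimes n}$, and uniformly in $y$, it states that
$$\sqrt{2\pi nV}\;\mathbb P\big[T\in[y,y+\ell)\big]=\ell e^{-y^2/(2nV)}+o(1).$$
Here $\ell=\Delta$ in the lattice case, and $\ell$ is any fixed positive number otherwise.

Take a bounded sequence $\tau$, lying in the lattice that carries $T$ if $\Delta>0$. Let
$$E=\Big\{T\ge\tau,\ \ \Big|\tfrac1n\sum_ir(x_i)-1-\chi^2\Big|\le n^{-1/4}\Big\},$$
and let $a$ be the mean of $T$ under $\mu_0^{\otimes n}(\cdot|E)$.

By Hoeffding's inequality, the second condition fails with $\mu_1^{\otimes n}$-probability $e^{-\Omega(\sqrt n)}$. On $E$ we have $d\mu_0^{\otimes n}=e^{-nR_0-T}d\mu_1^{\otimes n}$. Summing the local limit theorem against $e^{-T}$ and $Te^{-T}$ gives
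$$\mu_0^{\otimes n}(E)=(1+o(1))\frac{e^{-nR_0-\tau}}{\sqrt{2\pi nV}}\cdot\frac\Delta{1-e^{-\Delta}},\qquad a=\tau+\frac\Delta{e^\Delta-1}+o(1).$$
Both fractions in $\Delta$ are read as $1$ when $\Delta=0$. Hence
$$-\ln\mu_0^{\otimes n}(E)=nR_0+\tfrac12\ln n+\kappa+a+o(1).$$

Score the keys from $\mu_0^{\otimes n}(\cdot|E)$, and score the non-keys independently from
$$\mu_0'=\Big(1+\frac{a(r-1)}{n\chi^2}\Big)\mu_0.$$
On $E$ we have $\prod_i(d\mu_0'/d\mu_0)(x_i)=e^{a+o(1)}$. With reference measure $(\mu_0')^{\otimes u}$, the size is thus at most $\exp(nR_0+\frac12\ln n+\kappa+o(1))$.

Since $\lambda d^K=A-\ln r$ on key scores and $\beta d^N=B-1+r$ holds $\mu_0$-a.e., the errors are exactly
$$\varepsilon_K-\frac a{\lambda n}\qquad\text{and}\qquad\varepsilon_N+\frac a{\beta n}.$$
Choose two values of $\tau$ for which $a$ has opposite signs, and mix the two channels so that $a$ averages to zero. $\square$

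### 3.4 Combining the results

*Proof of Theorem 3.1, item 3.* Take a channel of size at most $D$ meeting $\varepsilon$, with $S$ uniform. By (4),
$$1\le\mathbb E(\sigma_f(S)-t)_+\le De^{-t}\Psi.$$
So $\ln M^\circ\ge nR_p+\frac12\ln n+\kappa-o(1)$, where $\kappa$ belongs to the pair of Lemma 3.8.

Compare this with Lemma 3.9, item 2, along a sequence where $p\to0$ so fast that $n(R_0-R_p)\to0$. It follows that this pair minimizes $\kappa$. Thus $\kappa^*$ is finite and attained, and Lemma 3.9 gives both upper bounds. $\square$

*Proof of Theorem 3.1, item 4.* If $d\mu_1/d\mu_0\le C$, Taylor's formula gives
$$F_p=F_0-\tfrac1p\mathrm{KL}\big(p\mu_1+(1-p)\mu_0\,\big\|\,\mu_0\big)=F_0-\tfrac p2\chi^2(\mu_1\|\mu_0)+O(p^2).$$
By Lemma 3.3, item 1, all optimal pairs obey a common bound on the likelihood ratio. So $\chi_*^2<\infty$ and $R_p\le R_0-\frac p2\chi_*^2+O(p^2)$.

The expansion also applies to the pair attaining $R_p$, whose likelihood ratio is $r/\bar s$. That pair has $F_0\ge R_0$ and $\chi^2=\nu(r^2)-1+O(p)$. By Lemma 3.3, item 2, its $\chi^2$ is at most $\chi_*^2+o(1)$. This gives the reverse inequality. $\square$

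## 4 Hallucination in LLMs

Let $d^K(x)=-\ln x$ and $d^N(x)=-\ln(1-x)$.

**Theorem 4.1.** *Suppose $\varepsilon_K,\varepsilon_N>0$ and $e^{-\varepsilon_K}+e^{-\varepsilon_N}>1$. Put $x^*=e^{-\varepsilon_K}$. Then $q=\varepsilon_N/(-\ln(1-x^*))$, and $R_p=\Phi_p$ whenever $p/q_p<x^*$. As $n\to\infty$ and $p\to0$,*
$$-o(1)\le\ln M^*-u\big[h(p)-q_p\,h(p/q_p)\big]\le1+o(1).$$

*Proof.* The function $y\mapsto-\ln(1-e^{-y})$ is convex and decreasing. By Jensen's inequality we may take $\mu^\flat=\delta_{x^*}$. This gives the value of $q$, which is less than $1$ by hypothesis. Assumption 2.3 follows.

Put $z=p/q_p$ and $\gamma=\ln(1-z)/\ln(1-x^*)\in(0,1)$. The power series of $1-(1-x)^\gamma$ has nonnegative coefficients. Its logarithm is therefore convex and increasing in $\ln x$. The tangent at $x^*$ gives some $\lambda>0$ with
$$z(x/x^*)^\lambda+(1-x)^\gamma\le1\quad\text{on }[0,1].$$
Thus $r(x)=(x/x^*)^\lambda/q_p$ and $s(x)=(1-x)^\gamma/(1-p)$ satisfy $pr+(1-p)s\le1$. By concavity, $p\ln\nu(r)+(1-p)\ln\nu(s)\le0$ for every law $\nu$.

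Applying the Donsker–Varadhan inequality to both terms of (1), every feasible pair satisfies
$$F_p\ge\mu_1(\ln r)+\mu_0(\ln s)/p'.$$
The right side is a decreasing affine function of the two errors. The pair $(\delta_{x^*},\,q\delta_{x^*}+(1-q)\delta_0)$ has errors exactly $\varepsilon$. It attains equality, because $r$ and $s$ are its densities with respect to its mixture. Hence $R_p=\Phi_p$, and items 1 and 2 of Theorem 3.1 finish the proof. $\square$

## 5 Two-Sided Filters

Let $d^K(x)=1-x$ and $d^N(x)=x$.

**Theorem 5.1.** *Suppose $\varepsilon_K,\varepsilon_N>0$ and $\varepsilon_K+\varepsilon_N<1$. Put $\rho=\frac{\varepsilon_K\varepsilon_N}{(1-\varepsilon_K)(1-\varepsilon_N)}$ and*
$$\Lambda=nF_p\big(\mathrm{Bern}(1-\varepsilon_K),\mathrm{Bern}(\varepsilon_N)\big)+\tfrac12\ln\big(2\pi n\varepsilon_K(1-\varepsilon_K)\big)-\frac{h(\rho)}{1-\rho}.$$
*As $n\to\infty$ and $p\to0$, we have $\Lambda-o(1)\le\ln M^*\le\Lambda+1+o(1)$.*

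*Proof.* Write $\alpha=1-\varepsilon_K$. Any feasible pair can be mapped to $(\mathrm{Bern}(\alpha),\mathrm{Bern}(\varepsilon_N))$ by rounding scores at random and then applying a binary channel. By data processing, this pair attains $R_p$ for every $p$. It is the only pair attaining $R_0$ [1, Theorem 5.1].

It has $\Delta=\ln(1/\rho)$ and $V=\Delta^2\alpha(1-\alpha)>0$, and the problem is non-flat. Since $H(\Delta)=\ln\Delta+h(\rho)/(1-\rho)$, item 3 of Theorem 3.1 gives the lower bound. By item 1, it remains to prove $\ln M^\circ\le\Lambda+o(1)$.

Fix an integer $G$, and take an integer $k_0=\alpha n+O(1)$. Let $k$ have law $P(k_0+j)\propto\rho^j$ for $0\le j\le G$. Put
$$a=\Delta(\mathbb Ek-\alpha n),\qquad\beta=\frac{\alpha-\varepsilon_N}{\varepsilon_N(1-\varepsilon_N)},\qquad m=\Big\lfloor\alpha n+(u-n)\Big(\varepsilon_N+\frac a{\beta n}\Big)\Big\rfloor.$$
The channel draws $k$, and accepts $k$ random keys and $m-k$ random non-keys.

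The function $F_p(\mathrm{Bern}(x),\mathrm{Bern}(y))$ is smooth in $(p,x,y)$ near $(0,\alpha,\varepsilon_N)$. Its partial derivatives in $x$ and $y$ at that point are $\Delta$ and $-\beta$. By Stirling's formula, the log-density of the channel with respect to a uniform $m$-set is
$$\ln\frac{P(k)\binom um}{\binom nk\binom{u-n}{m-k}}=nR_p+\tfrac12\ln\big(2\pi n\alpha(1-\alpha)\big)+\ln P(k)+\Delta(k-\mathbb Ek)+o(1).$$
The sum $\ln P(k)+\Delta(k-\mathbb Ek)$ is constant in $k$, and so equals minus the entropy of $P$.

Mix two choices of $k_0$ so that $k$ has overall mean $\alpha n$. Then $a$ averages to zero, and the mixture meets $\varepsilon$. As $G\to\infty$, the entropy of $P$ tends to $h(\rho)/(1-\rho)$. $\square$

## References

[1] A rate-distortion theory for membership testing: From filters to LLM hallucination. Manuscript, November 4, 2025.

[2] A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. *ICML*, 2026. arXiv:2602.00906.

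[3] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31, 1960.

[4] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13, 1970.

[5] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. *STOC*, 1978.

[6] M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

[7] N. Elkayam and M. Feder. One shot approach to lossy source coding under average distortion constraints. arXiv:2001.03983, 2020.

[8] Y. Fan. Exact redundancy under average and almost-sure distortion constraints. arXiv:2611.19729, 2026.

[9] G. Flamich, S. Hill, F. Alajaji, and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.

[10] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

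[11] B. V. Gnedenko and A. N. Kolmogorov. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.

[12] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 56, 2010.

[13] P. Hurley and M. Waldvogel. Bloom filters: One size fits all? *LCN*, 2007.

[14] A. T. Kalai and S. S. Vempala. Calibrated language models must hallucinate. *STOC*, 2024.

[15] C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

[16] H. Li et al. ChainedFilter: Combining membership filters by chain rule. *Proc. ACM Manag. Data*, 2023.

[17] T. Matsuta and T. Uyematsu. Non-asymptotic bounds for fixed-length lossy compression. *ISIT*, 2015.

[18] R. Pagh and F. F. Rodler. Lossy dictionaries. *ESA*, 2001.

[19] E. Porat. An optimal Bloom filter replacement based on matrix solving. *CSR*, 2009.

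[20] S. M. Sriramu and A. B. Wagner. Optimal redundancy in exact channel synthesis. arXiv:2401.16707, 2024.

[21] C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36, 1965.

[22] V. Y. F. Tan. Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources. arXiv:2611.13573, 2026.

[23] J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Softw.*, 11, 1985.

[24] X. Wang, S. Xu, and R. Guo. The cost of compression: A rate-distortion limit on factual hallucination. arXiv:2609.12111, 2026.

[25] G. Xu, A. Guo, Y. Hu, X. Wu, Y. Liu, and Z. Wang. Learning rules, memorizing facts: An information-theoretic view of hallucination. arXiv:2610.16233, 2026.

[26] Z. Zhang, E.-h. Yang, and V. K. Wei. The redundancy of source coding with a fidelity criterion, Part One: Known statistics. *IEEE Trans. Inf. Theory*, 43, 1997.

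## A Why strict feasibility is needed

On $[\frac14,\frac12]$, let $d^K(x)=\frac12+(\frac12-x)^2$ and $d^N(x)=2x$. Set $d^K(1)=d^N(0)=0$, and let all other values be infinite. Take $\varepsilon=(\frac12,\frac14)$.

A feasible pair with finite divergence has $\mu_1(\{1\})=0$, which forces $\mu_1=\delta_{1/2}$. So the optimal pair is unique, with $R_0=\ln4$ and $\chi^2=3$.

Now take $\mu_1=2a^2\delta_1+(1-2a^2)\delta_{1/2-a}$ for small $a>0$. Let $\mu_0$ put mass $1/(4-8a)$ at $\frac12-a$ and the rest at $0$. This pair is feasible. Using $\nu=(1-p^2)\mu_0+p^2\delta_1$ in (1) gives
$$R_p\le R_0-2a+4a^2\ln(1/p)+O(p).$$
With $a=1/(4\ln(1/p))$, we get $R_0-R_p=\Omega(1/\ln(1/p))$. Uniqueness alone therefore does not give a correction linear in $p$.

## B Missing Proofs from Section 3

### B.1 Proof for Lemma 3.2

For small fixed $a>0$, the pair $(\delta_{x_0},\,a\delta_{x_0}+(1-a)\delta_0)$ is feasible at all rates near $\varepsilon$. So the nonnegative convex functions $R_p(\cdot)$ are bounded there by $\ln(1/a)$. They are thus uniformly Lipschitz on a smaller neighbourhood.

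We have $\mathrm{KL}(\mu_1\|p\mu_1+(1-p)\mu_0)\le F_p\le F_0$. Compactness of the feasible set and lower semi-continuity of KL then give $R_p\to R_0$.

Let $-(\lambda,\beta)$ be a subgradient of $R_p(\cdot)$ at $\varepsilon'$, so that $\lambda,\beta\in[0,C]$. The pair $(\delta_{x_0},\delta_{x_0})$ shows that $R_p(\varepsilon_K',\varepsilon'_N+d^N(x_0))=0$. Hence $\beta\,d^N(x_0)\ge R_p(\varepsilon')$, and $\beta\ge c$.

The subgradient inequality gives complementary slackness. It also shows that $(\mu_1,\mu_0,\nu)$ minimizes
$$\mathrm{KL}(\mu_1\|\nu)+\lambda\mu_1(d^K)+\tfrac1{p'}\big[\mathrm{KL}(\mu_0\|\nu)+p'\beta\mu_0(d^N)\big]$$
over all triples with finite errors.

Put $g_1=e^{-\lambda d^K}$ and $g_0=e^{-p'\beta d^N}$, each set to zero where its metric is infinite. By the Gibbs variational principle, the infimum for fixed $\nu$ is
$$-\ln\nu(g_1)-\tfrac1{p'}\ln\nu(g_0),$$
and it can be attained only at $\mu_i=g_i\nu/\nu(g_i)$. When $\lambda=0$, the infimum is approached by conditioning $\nu$ on $\{d^K\le j\}$ and letting $j\to\infty$.

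At the minimizer, call the two displayed terms $A$ and $B$. They are nonnegative and sum to $R_p(\varepsilon')+\lambda\varepsilon'_K+\beta\varepsilon_N'$, so they are bounded. Differentiating along the segment from $\nu$ to $\delta_x$ gives $r(x)-1+(s(x)-1)/p'\le0$. This is the inequality in (2).

Equality holds $\nu$-a.e., because $\nu=p\mu_1+(1-p)\mu_0$. Hence
$$0\le B-\beta\varepsilon_N'=\tfrac1{p'}\mathrm{KL}(\mu_0\|\nu)\le\tfrac1{p'}\nu\big((s-1)^2\big)=p'\nu\big((r-1)^2\big)=O(p).\qquad\square$$

### B.2 Proof for Lemma 3.3

*Item 1.* Passing to the limit gives $B=\beta\varepsilon_N$, $A=R_0+\lambda\varepsilon_K$ and $\zeta\ge0$. An optimal pair therefore has $\mu_1(\ln r)\ge R_0$ and $\mu_0(r)\le1-B+\beta\mu_0(d^N)\le1$. By the Donsker–Varadhan inequality,
$$R_0=\mathrm{KL}(\mu_1\|\mu_0)\ge\mu_1(\ln r)-\ln\mu_0(r)\ge R_0.$$
All these inequalities are thus equalities, and the claims follow.

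*Item 2.* Along a subsequence, the law of $(x,r(x))$ under $\eta$ converges to that of some $(X,Y)$ on $[0,1]\times[0,C]$. Let $\mu_0$ be the law of $X$. Let $\mu_1=\mathbb E[Y|X]\,\mu_0$, the weak limit of $r\eta$. By lower semi-continuity, $\mu_1(d^K)\le\varepsilon_K$.

Let $\delta\to0$ slowly. The restriction of $\eta$ to $\{\zeta\le\delta\}$ still converges to $\mu_0$. It integrates $\beta d^N$ to at most $B+o(1)$, so $\mu_0(d^N)\le\varepsilon_N$.

The pair is thus feasible, and Jensen's inequality gives
$$R_0\le\mathrm{KL}(\mu_1\|\mu_0)\le\mathbb E[Y\ln Y]=R_0.$$
So the pair is optimal, and strict convexity forces $Y=\mathbb E[Y|X]$.

*Item 3.* If $\lambda\to0$ along some sequence, item 1 gives a likelihood ratio with values in $\{0,e^A\}$. If the variance tends to $0$ along some sequence, apply item 2 to $\nu$. Either way some optimal pair has $V=0$, which is excluded. Finally,
$$\eta(rd^K)=\frac{A\,\eta(r)-\eta(r\ln r)}\lambda\to\varepsilon_K.\qquad\square$$

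### B.3 Proof for Lemma 3.4

*Item 1.* Let $N$ be the size of a set drawn from $\mathbb P_f$. For $x\in[0,1]$ we have
$$|1-x+xe^{i\alpha}|\le\exp\big(-x(1-x)(1-\cos\alpha)\big).\tag{7}$$
If $\mathbb EN\ge n-n^{0.9}$, then $\mathrm{Var}\,N\ge(1-o(1))n$. Fourier inversion gives
$$\mathbb P_f(N=n)\le\frac1{2\pi}\int_{-\pi}^\pi e^{-(1-\cos\alpha)\mathrm{Var}N}d\alpha\le\frac{1+o(1)}{\sqrt{2\pi n}}.$$
Otherwise Chebyshev's inequality gives $\mathbb P_f(N=n)\le n^{-0.8}$. In both cases (5) proves the claim.

*Item 2.* Let $\eta$ be the empirical law of $f$. Summing over all subsets, rather than only the $n$-sets, gives
$$b_n\mathbb E_Se^{\sigma_f}\le\prod_e\big(pr(f_e)+(1-p)s(f_e)\big)\le\exp\big(-n\,\eta(\bar s-s)/p'\big).$$
So $\eta(\bar s-s)/p'\to0$. By (3), $\zeta\to0$ in $\eta$-probability.

Fix $\delta>0$. By (5), the sets with $\bar\sigma_f>\sigma_f+\delta n$ contribute at most $e^{-\delta n}/b_n$ to $\mathbb E_Se^{\sigma_f}$. Hence
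$$\mathbb P_f\big(N=n,\ |\bar\sigma_f-nR_0|\le2\delta n\big)\ge e^{-o(n)}.\tag{8}$$

Under $\mathbb P_f$, both $N$ and $\bar\sigma_f$ are sums of independent terms. Their means are $n\eta(r)$ and $n\eta(r\ln r+1-r)+O(np)$.

Each term of $\bar\sigma_f$ equals $\ln r$ with probability $pr$, and is $O(p)$ otherwise. Since $r$ and $r^{1/2}\ln^2r$ are bounded, both sums have centered log-moment generating functions at most $Cnz^2$ for $|z|\le\frac12$. Deviations of order $n$ therefore have probability $e^{-\Omega(n)}$. As $\delta$ is arbitrary, (8) forces $\eta(r)\to1$ and $\eta(r\ln r)\to R_0$. $\square$

### B.4 Proof for Lemma 3.5

The mass of $\mu_1$, the value $F_p$ and the two errors are four integrals against the mixture $\nu$. Keeping the densities $d\mu_i/d\nu$ fixed, Carathéodory's theorem lets us assume that $\nu$ has at most five atoms.

For each atom $x$, put $k_x=n\mu_1(x)$ and $l_x=(u-n)\mu_0(x)$. With $\varphi(k,l)=(k+l)\,h\big(\frac k{k+l}\big)$, we have
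$$nF_p=\varphi(n,u-n)-\sum_x\varphi(k_x,l_x).$$

Partition $U$ at random so that class $x$ has $\lfloor k_x\rfloor$ keys and $\lfloor(1-\frac1n)l_x\rfloor$ non-keys. Give this class score $x$. An extra class, with score $x_0$, takes the remaining $k_*\le5$ keys and the remaining $l_*\in[\frac{u-n}n,\frac{u-n}n+5]$ non-keys. The errors rise by at most $O(1/n)$.

As reference measure, take a uniform partition with the same class sizes. The density is
$$D=\binom un\Big/\prod\binom{k+l}k,$$
where the product runs over the key and non-key counts $(k,l)$ of all classes. For $k\le n$, Stirling's formula gives $\ln\binom{k+l}k=\varphi(k,l)+O(\ln n)$.

The function $\varphi$ is concave in each variable and vanishes on the axes. Lowering $k_x$ by $y\le1$ therefore loses at most $\varphi(y,l_x)\le y\ln u+1$. Scaling $l_x$ loses $O(1)$, since $\partial_l\varphi\le k/l$. Rounding it loses at most $\varphi(n,1)=O(\ln n)$.

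The total loss is at most $k_*\ln u+O(\ln n)$. The extra class contributes $\varphi(k_*,l_*)\ge k_*\ln u-O(\ln n)$. Hence $\ln D\le nF_p+O(\ln n)$. $\square$

**Remark (testers without shared randomness).** Our lower bounds apply to such testers unchanged. In the construction above, a uniform partition has the required counts for a given $S$ with probability $1/D$. By a union bound, some list of $\lceil Dn\ln u\rceil+1$ partitions serves every $S$. Starting from the rates $\varepsilon-C/n$, this gives a deterministic tester using $nR_p+O(\ln n+\ln\ln u)$ nats. So the per-key expansion in item 4 of Theorem 3.1 holds in that model as well.

### B.5 Proof for Lemma 3.8

Pass to a sequence along which $\sqrt n\Psi$ tends to its upper limit, which we may assume is positive. Choose $f$ attaining $\Psi$ up to a factor $1-o(1)$.

Put $g(y)=y_+e^{-y}$, so that $e^t(\sigma-t)_+=e^\sigma g(\sigma-t)$. By Lemma 3.4, item 1, the sets with $\sigma_f>t+\sqrt n$ contribute $o(n^{-1/2})$. So item 2 of that lemma applies to $\mathcal E=\{t\le\sigma_f\le t+\sqrt n\}$, and the empirical law $\eta$ of $f$ is typical.

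By Lemma 3.3, after passing to a subsequence, the law of $r$ under $\eta$ converges to that of the likelihood ratio of an optimal pair. Let $\varrho$ be the law of its log-likelihood ratio under $\mu_1$, with variance $V$ and span $\Delta$.

Define a measure on $\mathbb R$ by
$$m_n(\cdot)=2\pi n\sqrt V\;\mathbb P_f(N=n,\ \bar\sigma_f-t\in\cdot).$$
By (5) and $\sigma_f\le\bar\sigma_f$, we have $\sqrt{2\pi nV}\,\Psi\le(1+o(1))\,m_n(g)$. It therefore suffices to prove, along a subsequence, that
$$\lim m_n(g)\le e^{H(\Delta)-1}.\tag{9}$$

**Step 1: the Fourier transform of $m_n$.** For $r(f_e)>0$, put $x_e=p\,r(f_e)$ and $\theta_e=\ln(r(f_e)/\bar s(f_e))$. Under $\mathbb P_f$, the variable $\bar\sigma_f$ is a constant plus $\sum_{e\in S}\theta_e$. The measures
$$\varrho_n=\frac1n\sum_ex_e(1-x_e)\,\delta_{\theta_e}$$
converge weakly to $\varrho$. Indeed, $\bar s\to1$ uniformly, and $y\,\psi(\ln y)$ extends continuously to $y=0$ for bounded continuous $\psi$.

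Fourier inversion in $N$ and (7) give
$$|\widehat m_n(\omega)|\le n\sqrt V\int_{-\pi}^\pi e^{-nI_n(\alpha,\omega)}d\alpha,\qquad I_n(\alpha,\omega)=\int\big(1-\cos(\alpha+\omega\theta)\big)\,d\varrho_n(\theta).$$
The functions $I_n$ converge locally uniformly to a limit $I\ge1-|\widehat\varrho(\omega)|$.

Let $\mathcal Z=\{\omega:|\widehat\varrho(\omega)|=1\}$. This set is $(2\pi/\Delta)\mathbb Z$ if $\Delta>0$, and $\{0\}$ otherwise. We conclude that
$$\widehat m_n\to0\quad\text{uniformly on compact sets disjoint from }\mathcal Z.\tag{10}$$

Fix $\omega_0>0$ with $[-\omega_0,\omega_0]\cap\mathcal Z=\{0\}$. On $[-\pi,\pi]\times[-\omega_0,\omega_0]$, the function $I$ vanishes only at the origin. The integrand is thus exponentially small outside any fixed neighbourhood of the origin.

Fix $\delta>0$ and a large $T$ such that $\pm T$ are not atoms of $\varrho$. In a small enough neighbourhood of the origin,
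$$I_n(\alpha,\omega)\ge\frac{1-\delta}2\int_{|\theta|\le T}(\alpha+\omega\theta)^2d\varrho_n(\theta).$$
The integral is a quadratic form in $(\alpha,\omega)$. Its determinant tends to $V$ as $n\to\infty$ and then $T\to\infty$. Gaussian integration, followed by $\delta\to0$, gives
$$\limsup\frac1{2\pi}\int_{-\omega_0}^{\omega_0}|\widehat m_n(\omega)|\,d\omega\le1.\tag{11}$$

**Step 2: the limit measure.** Choose a Schwartz probability density $\psi$ with $\psi(0)>0$ and with $\widehat\psi$ supported in $[-\omega_0,\omega_0]$. By (11), $\sup_y(m_n*\psi)(y)\le1+o(1)$. In particular, the $m_n$ have uniformly bounded mass on unit intervals.

A subsequence therefore converges vaguely to a measure $m$ with the same bound. Integrals of continuous, rapidly decreasing functions converge as well. Thus $m_n(g)\to m(g)$ and $m*\psi\le1$.

By (10), the tempered distribution $\widehat m$ is supported on $\mathcal Z$. Convolve $m$ with any Schwartz function whose transform has compact support. The result is bounded, and its transform is supported on a finite subset of $\mathcal Z$. It is therefore a finite sum of polynomials times $e^{i\omega y}$ with $\omega\in\mathcal Z$, and boundedness makes the polynomials constant.

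Letting the Schwartz function run through an approximate identity, we find that $m$ is $\Delta$-periodic if $\Delta>0$, and translation invariant if $\Delta=0$.

**Step 3: integrating $g$.** If $\Delta=0$, then $m*\psi\le1$ shows that $m$ is at most Lebesgue measure. So $m(g)\le1=e^{H(0)-1}$.

If $\Delta>0$, integrating $m*\psi\le1$ over one period gives $m([0,\Delta))\le\Delta$. Put $z=\Delta/(e^\Delta-1)$. Then
$$m(g)\le\Delta\sup_{0\le y<\Delta}\sum_{j\ge0}g(y+j\Delta)=\Delta\sup_{0\le y<\Delta}\frac{(y+z)e^{-y}}{1-e^{-\Delta}}\le\frac{\Delta e^{z-1}}{1-e^{-\Delta}}=e^{H(\Delta)-1}.$$
This proves (9). $\square$
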